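# Summary Reports without Historical Data: The Value of State in the Attribution Reporting API

Claude

*Autonomous unpublished manuscript*

## Abstract

The Attribution Reporting API encodes each attributed conversion separately, passes the encodings through a greedy budget filter, and adds discrete Laplace noise to their sum. Aksu et al. tuned its parameters on raw historical data. They asked whether the API's own outputs could replace that data, and what is gained if the encoder may see other conversions.

We study both questions for privacy parameter $\varepsilon\le1$. Consider counting the conversions of $n$ impressions with at most $U$ conversions each, and compare the root mean squared error with that of the best count limit. For separate encoders, with arbitrary randomization and post-processing, the optimal ratio is $\min\{U,\varepsilon\sqrt n\}$. With one report per conversion, $T$ earlier summary reports on i.i.d. data improve this only to $\min\{U,(\varepsilon^2n/T)^{1/4}\}$. Both rates are tight up to logarithmic factors once they exceed a constant. If the encoder may keep a counter, the ratio drops to $O(\log U)$ with no past data. This is optimal among all $\varepsilon$-differentially private mechanisms when $n\ge(\log U)/\varepsilon$.

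For $d$ nonnegative queries with known range and large $n$, encoding conversions jointly lowers the worst-case error by a factor of at most $O(d)$. On one workload it gains $\Omega(d/\log^{3/2}d)$, even over encoders with memory. Our upper bounds assume that the integer contribution budget represents their contributions without rounding.

## 1 Introduction

Browsers that restrict cross-site tracking need other ways to measure advertising. One prominent design is the Attribution Reporting API (ARA). In its *summary reports*, the ad-tech encodes each attributed conversion as a vector. The browser drops vectors that would exceed the impression's contribution budget. An aggregation service then sums the remaining vectors and adds noise, which ensures differential privacy (DP) [12].

Aksu et al. [1] formalized this pipeline and showed that its accuracy depends heavily on parameters such as the *count limit*, the number of conversions kept per impression. They chose these parameters using historical data that is neither bounded nor noised. Such data is exactly what the API is meant to withhold, and they closed with two related problems. The first is to set the parameters using only outputs of the API. The second is to determine the gain if contributions could depend on earlier conversions, or be computed jointly.

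These problems lead to the question of this paper: *Can an ad-tech without raw data be nearly as accurate as one that has it, and if not, what is the API missing?*

There is reason to expect a positive answer. Clipping thresholds can be chosen privately at little cost in the central and shuffle models [7, 8, 10]. In ARA, the ad-tech may randomize its encodings, treat impressions differently, and use the remaining budget as a hidden memory. We show that all such strategies lose a polynomial factor in the worst case, and that one counter per impression reduces the loss to a logarithm.

### 1.1 Summary of Contributions

Table 1 gives the ratio between the error of a mechanism and that of the best count limit, for the count query and $\varepsilon\le1$.

| Encoder | No past reports | $T$ past reports, i.i.d. data |
|---|---|---|
| Separate (as in ARA) | $\tilde\Theta(\min\{U,\varepsilon\sqrt n\})$ | $\tilde\Theta(\min\{U,(\varepsilon^2n/T)^{1/4}\})$ |
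| Stateful or joint | $\Theta(\log U)$ | $O(\log U)$ |

*Table 1: Optimal competitive ratios. The first row assumes that the minimum exceeds a constant, and hides powers of $\log(nU)$. Its right entry is for one report per conversion. The lower bound in the second row assumes $n\ge(\log U)/\varepsilon$.*

- **Separate encoders cannot adapt** (Theorem 5.3). Up to logarithms, nothing beats the better of two simple strategies: use the worst-case limit $U$, or try different limits on random groups of impressions. The lower bound holds even if a conversion sends many reports. It rests on a new property of the greedy filter: on any i.i.d. input, it nearly stalls at some time scale.
- **Past reports are a poor substitute for raw data** (Theorem 6.2). With one report per conversion and $U$ above a large constant, a constant ratio requires $\Omega(\varepsilon^2n)$ days of reports. This holds even if the data is stationary and errors on those days are free. The reason is that one impression with many conversions looks like several impressions with one.
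- **A counter suffices** (Theorems 4.1–4.3). A parameter-free stateful encoder has ratio $O(\log U)$, which no DP mechanism improves for $n\ge(\log U)/\varepsilon$. For arbitrary slices and $d$ integer-valued queries, a variant is within $O((d+1)\log^2U)$ of the algorithm of [1] with its best parameters in hindsight.
- **Joint encoding is worth up to a factor of about $d$** (Theorem 7.1). This concerns worst-case error for $d$ nonnegative queries with known range and large $n$. Memory alone does not recover this gain.

The two lower bounds for separate encoders are the main results. They hold for every contribution budget, and their constants are large, so they are asymptotic statements. The upper bounds assume a budget that avoids rounding (Section 3.1).

### 1.2 Overview of the Rest of the Paper

Sections 2 and 3 give basic facts and the model. Section 4 presents the stateful algorithms. Sections 5 and 6 treat separate encoders without and with past reports, and Section 7 treats joint encoders. We discuss related work in Section 8 and open problems in Section 9.

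## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and $\log$ is base 2. We write $x_+=\max\{x,0\}$ and $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$. All hidden constants are absolute.

### 2.1 Differential Privacy

Two datasets are *adjacent* if one is obtained from the other by deleting all conversions of one impression. A mechanism is *$\varepsilon$-DP* if the probability of every output event differs by a factor of at most $e^\varepsilon$ on adjacent datasets.

The distribution $\mathrm{DLap}(a)$ on $\mathbb Z$ has mass proportional to $e^{-a|k|}$ at $k$. We divide all quantities by the contribution budget $\Gamma\in\mathbb N$. The noise $Z$ then has i.i.d. coordinates $Z_k\sim\Gamma^{-1}\mathrm{DLap}(\varepsilon/\Gamma)$. A *lattice vector* has coordinates in $\Gamma^{-1}\mathbb Z$.

**Lemma 2.1.** *The noise has the following properties.*

1. *$\mathbb EZ_k=0$, $\ \varepsilon^{-2}\le\mathbb EZ_k^2\le2\varepsilon^{-2}$, and $\mathbb Ee^{\pm\varepsilon Z_k/2}\le4/3$.*
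2. *For $\theta\ge0$, $\operatorname{rms}((|Z_k|-\theta/\varepsilon)_+)\le5e^{-\theta/4}/\varepsilon$.*
3. *For a lattice vector $y$, the law of $Z+y$ is pointwise at most $e^{\varepsilon\|y\|_1}$ times that of $Z$. Moreover, $\mathrm{KL}(Z+y\,\|\,Z)\le\varepsilon^2\|y\|_2^2/2$.*

*Proof.* The variance of $\mathrm{DLap}(a)$ is $1/(\cosh a-1)$, and its moment generating function at $s$ is $(\cosh a-1)/(\cosh a-\cosh s)$ for $|s|<a$. This gives (1). Integrating $\Pr[|Z_k|>x/\varepsilon]\le\frac83e^{-x/2}$ gives (2). The log-likelihood ratio in coordinate $k$ is at most $\varepsilon|y_k|$ in absolute value. By Hoeffding's lemma, its mean is at most $\varepsilon^2y_k^2/2$, as in [4]. This gives (3). ∎

### 2.2 Statistical Tools

We use the standard bound for soft thresholding [11].

**Lemma 2.2.** *For $x,\lambda\ge0$ and real $e,z$,*
$$|(x+e+z-\lambda)_+-x|\le\min\{x,2\lambda\}+|e|+(|z|-\lambda)_+.$$

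*Proof.* If $e=0$ and $|z|\le\lambda$, then $(x+z-\lambda)_+$ lies in $[(x-2\lambda)_+,x]$. The general case follows because $(\cdot)_+$ is 1-Lipschitz. ∎

The Hellinger distance $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ is a metric that upper bounds total variation distance. Its square is jointly convex and is at most $\chi^2(\nu\|\mu)$. If each of $T$ adaptive rounds has $h^2\le\delta$ given every possible past, then the transcripts have $h^2\le T\delta$.

## 3 Background and Setup

### 3.1 ARA Summary Reports

There are $n$ impressions, known to the ad-tech. Each has an unknown sequence of conversions. The ad-tech chooses a finite set of keys and an *encoder*, which produces *reports*. A report is a nonnegative lattice vector indexed by the keys, and its *size* is its $\ell_1$-norm.

Each impression starts with budget 1. The filter [1, Algorithm 1] processes its reports in order. It accepts a report if the size is at most the remaining budget, and then subtracts that size. Otherwise it drops the report and continues. The ad-tech receives
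$$W=(\text{sum of all accepted reports})+Z,$$
and may post-process $W$ arbitrarily. The result is $\varepsilon$-DP by Lemma 2.1(3).

Every encoder may depend on the impression's identifier and on a random *seed*. The seed is independent of the data and known to the ad-tech. We distinguish three kinds of encoders.

- A **separate** encoder computes a conversion's report from that conversion alone, with fresh randomness. This is the model of [1]. A *multi-report* separate encoder may output a finite list of reports per conversion, which are filtered one at a time.
- A **stateful** encoder may also use the earlier conversions of the impression.
- A **joint** encoder sees all conversions of the impression before reporting.

In upper bounds, we assume that $\Gamma$ is a multiple of the denominators of the contributions used. This plays the role of the relaxation in [1] that ignores rounding. Lower bounds hold for all $\Gamma$.

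### 3.2 Estimating Conversion Aggregates

Our basic task is the *count query*. Let $U=2^L$ with $L\ge1$. A dataset $D$ gives impression $i$ a number $c_i\in\{0,\dots,U\}$ of conversions, all with identical features. The goal is to estimate $V=\sum_ic_i$. Our lower bounds therefore apply to any larger class of datasets as well.

To impose count limit $C$, each conversion contributes $1/C$ to one key, and the ad-tech outputs $CW$. This estimate has bias
$$\operatorname{bias}_C=\sum_i(c_i-C)_+$$
and variance between $C^2/\varepsilon^2$ and $2C^2/\varepsilon^2$.

### 3.3 Error Metrics

Up to a factor $\sqrt2$, the error of the best count limit in hindsight is
$$\mathrm{OPT}(D)=\min_{C\in\{1,\dots,U\}}\left(\operatorname{bias}_C^2+C^2/\varepsilon^2\right)^{1/2}\ \ge\ 1/\varepsilon .$$

**Definition 3.1.** The *competitive ratio* of a mechanism with output $\hat V$ is $\sup_D\operatorname{rms}(\hat V-V)/\mathrm{OPT}(D)$.

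For one slice and one query, the relative error metric RMSRE of [1] divides both errors by the same number. It therefore gives the same ratio. Count limit $U$ has ratio at most $\sqrt2U$.

To model tuning from API outputs, consider $T+1$ days with $T\ge1$. Each day has $n$ new impressions, whose counts are i.i.d. from an unknown distribution $P$ on $\{0,\dots,U\}$. Each day's encoder may depend on all earlier summary reports. Only the estimate of the last day's total is scored. The benchmark is
$$\mathrm{OPT}(P)=\min_C\left(\mathbb E\operatorname{bias}_C^2+C^2/\varepsilon^2\right)^{1/2},$$
which is what tuning on unlimited raw history achieves, up to a factor $\sqrt2$.

**Definition 3.2.** The *$T$-day ratio* of a mechanism is $\sup_P\operatorname{rms}(\hat V-V)/\mathrm{OPT}(P)$, where $V$ is the last day's total.

## 4 Stateful Contribution Budgeting Algorithms

Let $\operatorname{lev}(t)=\lceil\log t\rceil$. The number of positive integers of level $j$ is $u_j$, where $u_0=1$ and $u_j=2^{j-1}$ for $j\ge1$. Dividing the budget among dyadic levels is a known idea [8, 9]. Testing each level on its own would cost a second logarithm in our error metric, so we select the levels with a cumulative sum statistic in the style of Page [17].

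### 4.1 The Count Query

> **Algorithm 1.** The keys are $0,\dots,L$. Let $\sigma=(L+1)/\varepsilon$.
>
> *Encoding.* The $t$-th conversion of an impression contributes $1/((L+1)u_j)$ to key $j=\operatorname{lev}(t)$.
>
> *Reconstruction.* Let $Y_j=(L+1)W_j$. Choose $J\in\{-1,\dots,L\}$ maximizing $\sum_{j\le J}(Y_j-9\sigma)$. Output $\sum_{j\le J}u_jY_j$.

**Theorem 4.1.** *For every dataset and every $C\ge1$, Algorithm 1 has error $O(\operatorname{bias}_C+C(\log U)/\varepsilon)$. Hence its competitive ratio is $O(\log U)$, and so is its $T$-day ratio.*

*Proof.* Each level uses at most $1/(L+1)$ of the budget, so nothing is filtered. Write $Y_j=N_j+\zeta_j$, where $u_jN_j$ is the number of conversions of level $j$ and $\zeta_j=(L+1)Z_j$. An impression fills level $j$ before it enters level $j+1$, so $N_0\ge N_1\ge\cdots\ge N_L$.

We may assume $C=2^k\le U$, so that $\operatorname{bias}_C=\sum_{j>k}u_jN_j$. The error is
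$$\sum_{j\le J}u_j\zeta_j-\sum_{j>J}u_jN_j.$$

*Dropped levels.* For $j>J$, the choice of $J$ gives $\sum_{i=J+1}^j(Y_i-9\sigma)\le0$. Since the $N_i$ are nonincreasing,
$$N_j\le9\sigma+M_j,\qquad\text{where } M_j=\max_{a\le j}\frac{|\zeta_a+\dots+\zeta_j|}{j-a+1}.$$
Running averages of i.i.d. variables form a reverse martingale, so Doob's inequality gives $\operatorname{rms}(M_j)\le2\sqrt2\sigma$. Using this for $j\le k$, the second sum has rms at most $\operatorname{bias}_C+12\sigma C$.

*Retained noise.* Let $j^*$ be the last index with $N_{j^*}\ge\sigma$, or $-1$ if there is none. Considering $j^*\le k$ and $j^*>k$ separately gives $2^{j^*}\sigma\le\sigma C+2\operatorname{bias}_C$.

If $J=j^*+r$ with $r\ge1$, then $\zeta_{j^*+1}+\dots+\zeta_{j^*+r}\ge8\sigma r$. By Lemma 2.1(1), this has probability at most $(\frac43e^{-4})^r\le32^{-r}$. Hence $\Pr[J\ge j^*+r]\le2\cdot32^{-r}$. By Cauchy–Schwarz, the first sum has rms at most
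$$\sum_ju_j(\mathbb E\zeta_j^4)^{1/4}\Pr[J\ge j]^{1/4}=O(2^{j^*}\sigma)\Big(1+\sum_{r\ge1}2^r32^{-r/4}\Big)=O(2^{j^*}\sigma).\qquad∎$$

The same bound holds for sums of nonnegative integer values whose total per impression is at most $U$: treat a value $v$ as $v$ unit conversions. A standard packing argument [14] shows that the ratio is optimal.

**Theorem 4.2.** *Every $\varepsilon$-DP mechanism, and in particular every joint encoder, has competitive ratio at least $\min\{(\ln U)/2,\ \varepsilon n/4\}$.*

*Proof.* Let $\rho$ be the ratio and $k=\lceil4\rho/\varepsilon\rceil$. If $k>n$, then $\rho>\varepsilon n/4$. Otherwise, compare the dataset with no conversions to one in which exactly $k$ impressions convert, $U$ times each. Their benchmarks are $1/\varepsilon$ and at most $U/\varepsilon$. By Chebyshev's inequality, the event $\hat V\ge kU/2$ has probability at most $1/(4U^2)$ on the first and at least $3/4$ on the second. Group privacy gives $3U^2\le e^{\varepsilon k}\le e^{4\rho+1}$. ∎

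### 4.2 Slices and Multiple Queries

Now take the general setting of [1]. Conversions are partitioned arbitrarily into slices. There are queries $q_0\equiv1,q_1,\dots,q_d$ with values in $\{0,\dots,U\}$, and each impression has at most $U$ conversions. For a fixed slice and query, let $\operatorname{bias}_{C,C'}$ be the value lost by keeping the first $C$ conversions of each impression and clipping each at $C'$.

> **Algorithm 2.** Let $w_{ab}=(d+1)(L+1)2^{a+b}$ and $\theta=8(L+1)$.
>
> *Encoding.* Let $z$ be the $t$-th conversion of an impression, lying in slice $s$. For each $\ell$ with $q_\ell(z)>0$, it contributes $q_\ell(z)/w_{ab}$ to key $(s,\ell,a,b)$, where $a=\operatorname{lev}(t)$ and $b=\operatorname{lev}(q_\ell(z))$.
>
> *Reconstruction.* For slice $s$ and query $\ell$, output $\sum_{a,b=0}^Lw_{ab}(W_{s,\ell,a,b}-\theta/\varepsilon)_+$.

**Theorem 4.3.** *For every dataset, slice and query, and all $C,C'\ge1$, Algorithm 2 has error at most*
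$$2\operatorname{bias}_{C,C'}+O\big((d+1)CC'(\log^2U)/\varepsilon\big).$$
*Hence its RMSRE is at most $O((d+1)\log^2U)$ times that of [1, Algorithms 3 and 4], for every choice of their parameters with clipping thresholds at least 1.*

*Proof.* A conversion whose index has level $a$ uses budget at most $1/((L+1)2^a)$, so nothing is filtered. Let $x_{ab}$ be the true value in cell $(a,b)$. By Lemmas 2.1(2) and 2.2, the error is at most
$$\sum_{a,b}\min\{x_{ab},2\theta w_{ab}/\varepsilon\}+\frac5{\varepsilon U^2}\sum_{a,b}w_{ab}.$$
The last term is $O((d+1)L/\varepsilon)$. Cells with $a\le\operatorname{lev}(C)$ and $b\le\operatorname{lev}(C')+1$ contribute $O((d+1)L^2CC'/\varepsilon)$. A conversion in any other cell has index above $C$ or value above $2C'$, so at least half of its value is counted in $\operatorname{bias}_{C,C'}$.

Suppose the algorithm of [1] keeps $C$ conversions and clips a query at $C'$, with $C'=1$ for $q_0$. It then has bias $\operatorname{bias}_{C,C'}$ and standard deviation at least $CC'/\varepsilon$. RMSRE is a weighted Euclidean norm of the errors over slices and queries, so the comparison follows. ∎

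## 5 Separate Encoders without Past Reports

### 5.1 Small Reports Are Hidden by the Noise

**Lemma 5.1.** *Let $x_1,\dots,x_q$ be fixed lattice vectors of size at most $\eta\le1$, and let $\xi_1,\dots,\xi_q$ be independent uniform bits. Every estimate of $\sum_i\xi_i$ from $\sum_i\xi_ix_i+Z$ has mean squared error at least $2^{-10}\min\{q,(\varepsilon\eta)^{-2}\}$.*

*Proof.* Assume $q\ge1$, and reveal all but $r=\min\{q,\lfloor(\varepsilon\eta)^{-2}\rfloor\}$ of the bits. Let $\xi'$ be an independent copy of the remaining bits. By convexity of KL divergence and Lemma 2.1(3), their mutual information with the observation is at most
$$\frac{\varepsilon^2}2\,\mathbb E\Big\|\sum_{i\le r}(\xi_i-\xi_i')x_i\Big\|_2^2\le\frac{\varepsilon^2r\eta^2}4\le\frac14 .$$
By Pinsker's inequality, the joint law of bits and observation is within total variation distance $8^{-1/2}$ of the product of its marginals.

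Every atom of $\mathrm{Bin}(r,1/2)$ has mass at most $\min\{1/2,r^{-1/2}\}$. So an independent guess errs by at least $\sqrt r/8$ with probability at least $1/2$. The estimate therefore does so with probability at least $1/2-8^{-1/2}>1/8$. Its mean squared error is at least $r/512$. ∎

### 5.2 The Greedy Filter Stalls

A stateful encoder can spend a $1/(L+1)$ share of the budget at every time scale. The next lemma shows that i.i.d. inputs cannot do anything comparable. There is always a scale at which they spend an exponentially smaller share.

**Lemma 5.2.** *Feed the filter i.i.d. finite lists of reports, and let $b(t)$ be the remaining budget after $t$ lists. For every integer $I\ge1$, there is a $j\in\{0,\dots,I\}$ such that*
$$\Pr\big[b(512\cdot2^j)-b(513\cdot2^j)\le2^{1-I}\big]\ge1/2 .$$

*Proof.* For a list, let $m_{\le s}$ and $m_{<s}$ be the total size of its reports of size at most $s$ and less than $s$, respectively. Define
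$$g(s)=\mathbb E\min\{m_{\le s},s\}.$$
This function is nondecreasing and right-continuous, and $g(s)\le s$.

Let $t_k=64\cdot2^k$ and $s_0=2$. Let $s_{k+1}$ be the least $s\in(0,s_k]$ with $g(s)\ge s_k/t_k$, or $s_k$ if there is none. Letting $s$ increase to $s_{k+1}$ gives
$$\mathbb E\min\{m_{<s_{k+1}},s_{k+1}\}\le s_k/t_k.\tag{1}$$

*Step 1: the budget falls below $s_k$ by about time $t_k$.* Let $\tau_k=\min\{t:b(t)<s_k\}$, so $\tau_0=0$. We claim that $\mathbb E[\tau_{k+1}-\tau_k]\le t_k$. This is trivial if $s_{k+1}=s_k$. Otherwise $g(s_{k+1})\ge s_k/t_k$.

If $\tau_k<t<\tau_{k+1}$, then $b(t)\ge s_{k+1}$. So every report of size at most $s_{k+1}$ in list $t$ was accepted. These lists together use at most $s_k-s_{k+1}$ of the budget. Adding the term for list $\tau_{k+1}$ gives
$$\sum_{\tau_k<t\le\tau_{k+1}}\min\{m^{(t)}_{\le s_{k+1}},s_{k+1}\}\le s_k .$$
The event $\tau_k<t\le\tau_{k+1}$ is independent of list $t$. Taking expectations gives $g(s_{k+1})\,\mathbb E[\tau_{k+1}-\tau_k]\le s_k$, which proves the claim. Summing over $k$ gives $\mathbb E\tau_k\le t_k$.

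*Step 2: choosing the scale.* Let $j\in\{0,\dots,I\}$ minimize $t_js_j$. Comparing with index $0$ gives $s_j\le2^{1-j}$. The window in the statement consists of the $2^j=t_j/64$ lists after time $8t_j$.

If $j=I$, then Markov's inequality gives $b(8t_I)<s_I\le2^{1-I}$ with probability at least $7/8$, and we are done. Assume from now on that $j<I$.

*Step 3: reports of intermediate size are rare.* Call a list *bad* if it contains a report with size in $[s_I,s_{j+1})$, or if $m_{<s_I}>s_I$.

For $j<i<I$, (1) and Markov's inequality bound the probability of a report with size in $[s_{i+1},s_i)$ by
$$\frac{s_{i-1}}{t_{i-1}s_{i+1}}=\frac1{t_{i-1}}+\frac{4(s_{i-1}-s_{i+1})}{t_{i+1}s_{i+1}}\le\frac1{t_{i-1}}+\frac{4(s_{i-1}-s_{i+1})}{t_js_j}.$$
Over these $i$, the first terms sum to at most $2/t_j$. The second terms telescope to at most $8/t_j$. Similarly,
$$\Pr[m_{<s_I}>s_I]\le\frac{s_{I-1}}{t_{I-1}s_I}=\frac{2s_{I-1}}{t_Is_I}\le\frac2{t_j}.$$
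Thus a list is bad with probability at most $12/t_j$. The window contains a bad list with probability at most $3/16$.

*Step 4: the other reports use little budget.* By Step 1, $b(8t_j)<s_{j+1}$ with probability at least $3/4$. If this holds and the window has no bad list, then the budget used in the window is at most the sum of $\min\{m_{<s_I},s_I\}$ over its lists. By (1), this sum has expectation at most
$$2^js_{I-1}/t_{I-1}\le2^js_j/t_{I-1}\le2^{1-I}/32.$$
It exceeds $2^{1-I}$ with probability at most $1/32$. The total failure probability is at most $\frac14+\frac3{16}+\frac1{32}<\frac12$. ∎

### 5.3 The Optimal Competitive Ratio

**Theorem 5.3.** *Suppose $\kappa=\min\{U,\varepsilon\sqrt n\}$ exceeds a sufficiently large absolute constant. Every mechanism with a separate encoder, even a multi-report one, has competitive ratio $\Omega(\kappa/\sqrt{\log\kappa})$. Some separate encoder with one report per conversion achieves $O(\kappa\log^2U)$.*

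*Proof. Lower bound.* Let $I$ be the largest integer with $513\cdot2^I\le\kappa$. Draw the seed, and then draw in advance the lists of all potential conversions. Given the seed, the lists of each impression are i.i.d.

Call an impression *$j$-quiet* if the event in Lemma 5.2 holds for it, and let $q_j$ count these impressions. The lemma gives $\mathbb E\sum_{j=0}^Iq_j\ge n/2$. Fix a $j$ with $\mathbb Eq_j\ge n/(2I+2)$. This $j$ does not depend on the seed.

Let $c_i=2^j(512+\xi_i)$ for independent uniform bits $\xi_i$. Every such dataset has $\mathrm{OPT}\le513\cdot2^j/\varepsilon$. Reveal the seed, all lists, and the bits of the impressions that are not $j$-quiet. Up to known terms,
$$W=\sum_{i\text{ quiet}}\xi_ix_i+Z,\qquad V=2^j\sum_{i\text{ quiet}}\xi_i,$$
where each $x_i$ is known and has size at most $2^{1-I}$.

Let $M=4^{I-1}/\varepsilon^2$, and note that $M\le n$. By Lemma 5.1, the mean squared error is at least
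$$4^j2^{-10}\,\mathbb E\min\{q_j,M\}\ \ge\ 4^j2^{-10}\frac Mn\,\mathbb Eq_j\ =\ \Omega\Big(\frac{4^j4^I}{\varepsilon^2I}\Big).$$
Hence some dataset has ratio $\Omega(2^I/\sqrt I)$.

*Upper bound.* If $\kappa=U$, use count limit $U$. Otherwise use *level sampling*. The seed gives each impression an independent uniform level $j\in\{0,\dots,L\}$, and each of its conversions contributes $2^{-j}$ to key $j$. Then
$$\hat S_j:=(L+1)2^jW_j=S_j+e_j+(L+1)2^jZ_j,\qquad S_j=\sum_i\min\{c_i,2^j\},$$
where $\mathbb Ee_j=0$ and $\mathbb Ee_j^2\le(L+1)\sum_ic_i^2$. Set $\hat S_{-1}=S_{-1}=0$ and $\lambda_j=16(L+1)^22^j/\varepsilon$. Output $\sum_j(\hat S_j-\hat S_{j-1}-\lambda_j)_+$.

By Lemma 2.2, and Lemma 2.1(2) with $\theta=8(L+1)$, the error is at most
$$\sum_j\min\{S_j-S_{j-1},2\lambda_j\}+2(L+1)^{3/2}\Big(\sum_ic_i^2\Big)^{1/2}+O(1/\varepsilon).$$
For every $C$, the first sum is at most $\operatorname{bias}_C+O(L^2C/\varepsilon)$. Also $(\sum_ic_i^2)^{1/2}\le\sqrt nC+\operatorname{bias}_C$. The ratio is therefore $O(L^2\varepsilon\sqrt n)$. ∎

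## 6 Separate Encoders with Past Reports

The hard datasets of Section 5 differ in their typical count, which a few earlier reports could reveal. We now show that a rare group of highly active impressions stays invisible for much longer. In this section each conversion sends one report. We replace reports of size above 1 by the zero vector, which leaves $W$ unchanged. The first report of an impression is then always accepted.

### 6.1 Heavy Impressions Are Hidden by the Crowd

Fix an integer $H\in[1,U]$ and a real $k\in[1,n]$. Under $P_0$, a count is a uniform bit. Under $P_1$, an impression is *heavy* with probability $k/n$ and then has count $H$. Otherwise its count is drawn from $P_0$.

Let $N$ be the number of accepted reports, including zero vectors. For the analysis, define $\tilde N=N+\mathrm{DLap}(\varepsilon/H)$ with independent noise.

**Lemma 6.1.** *Fix the seed and any separate encoder. The laws of $(W,\tilde N)$ under $P_0$ and $P_1$ are at Hellinger distance at most $46kH/\sqrt n$.*

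*Proof.* Append to each report a coordinate $1/H$, which the filter ignores. Then $(W,\tilde N/H)$ is a noisy sum of accepted reports. Each impression contributes a vector of $\ell_1$-norm at most 2. Shifting the noise by such a vector multiplies its law by at most $e^2$. Let $Q_i$ be the law of an extended report of impression $i$.

For $S\subseteq[n]$, let $\mu_S$ be the law of the noisy sum when exactly the impressions in $S$ are heavy. Under $\mu_S$, write the sum as $B+\sum_{i\notin S}X_i$. Here $B$ is the noise plus the contributions of $S$, and $X_i=\xi_ix_i$ for a uniform bit $\xi_i$ and $x_i\sim Q_i$.

Fix a bounded function $\varphi$. For $i\notin S$, define
$$F_i(w)=\mathbb E\,\varphi\Big(w+\sum_{i'\notin S\cup\{i\}}X_{i'}\Big),\qquad\delta_i(w)^2=\mathbb E_{x\sim Q_i}\big(F_i(w+x)-F_i(w)\big)^2 .$$

*Most impressions have little influence.* Since $\xi_i$ is a uniform bit, $\operatorname{Var}F_i(w+X_i)\ge\delta_i(w)^2/4$. The variables $F_i(w+X_i)$ are the conditional expectations of $\varphi(w+\sum X_{i'})$ given the independent variables $X_i$. After centering, they are orthogonal projections onto mutually orthogonal subspaces. Apply Bessel's inequality and average over $w=B$ to obtain
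$$\sum_{i\notin S}\mathbb E\,\delta_i(B)^2\le4\operatorname{Var}_{\mu_S}\varphi.\tag{2}$$

*Making an impression heavy has a small effect.* Add the reports of impression $i$ one at a time. Let $y$ be the sum accepted so far. The next report $x\sim Q_i$ is independent of $(B,y)$, and is either added in full or dropped. It therefore changes the expectation of $F_i$ by at most
$$\mathbb E|F_i(B+y+x)-F_i(B+y)|\le\mathbb E\,\delta_i(B+y)\le e^2\,\mathbb E\,\delta_i(B).$$
The last step uses that $B$ contains the noise and is independent of $y$. Summing over the $H$ reports bounds $|\mathbb E_{\mu_{S\cup\{i\}}}\varphi-\mathbb EF_i(B)|$. We also have $|\mathbb E_{\mu_S}\varphi-\mathbb EF_i(B)|\le\frac12\mathbb E\,\delta_i(B)$. Hence
$$|\mathbb E_{\mu_{S\cup\{i\}}}\varphi-\mathbb E_{\mu_S}\varphi|\le8H\,\mathbb E\,\delta_i(B).$$

Let $\bar\mu_S$ be the average of $\mu_{S\cup\{i\}}$ over $i\notin S$. By (2) and Cauchy–Schwarz,
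$$|\mathbb E_{\bar\mu_S}\varphi-\mathbb E_{\mu_S}\varphi|\le16H\sqrt{\operatorname{Var}_{\mu_S}\varphi/(n-|S|)} .$$
Since $\varphi$ was arbitrary, $\chi^2(\bar\mu_S\|\mu_S)\le256H^2/(n-|S|)$.

*Hybrid argument.* Let $\nu_r$ be the average of $\mu_S$ over sets of size $r$. Joint convexity gives $h(\nu_{r+1},\nu_r)\le16H/\sqrt{n-r}$. By the triangle inequality,
$$h(\nu_r,\nu_0)\le32H(\sqrt n-\sqrt{n-r})\le32Hr/\sqrt n.$$
Under $P_1$, we have $r\sim\mathrm{Bin}(n,k/n)$ and $\mathbb Er^2\le2k^2$. A last use of convexity gives $h^2\le2048H^2k^2/n$. ∎

### 6.2 The Optimal $T$-Day Ratio

**Theorem 6.2.** *Suppose $\kappa_T=\min\{U,(\varepsilon^2n/T)^{1/4}\}$ exceeds a sufficiently large absolute constant. Every mechanism that uses separate encoders with one report per conversion has $T$-day ratio $\Omega(\kappa_T)$. Some such mechanism achieves $O(\kappa_T\log^3(nU))$.*

*Proof. Lower bound.* Suppose the ratio is at most $\rho$, where $1\le\rho\le\gamma\kappa_T$ for a small constant $\gamma$. Set
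$$\eta=\frac1{512\rho},\qquad H=\lceil1024\rho\rceil,\qquad k=\frac{500\rho}\varepsilon.$$
For small $\gamma$, we have $H\le U$ and $k\le n$. Also $\mathrm{OPT}(P_0)=1/\varepsilon$ and $\mathrm{OPT}(P_1)\le H/\varepsilon$.

Let $V,N,\tilde N$ refer to the last day. The *view* consists of the seed, all $T+1$ summary reports, and $\tilde N$. By Lemma 6.1, its laws under $P_0$ and $P_1$ are at total variation distance at most
$$46kH\sqrt{(T+1)/n}=O\big(\rho^2\sqrt T/(\varepsilon\sqrt n)\big)=O(\gamma^2).$$
Choose $\gamma$ so that this is at most $0.01$. We derive a contradiction in three steps.

*Step 1: accuracy forces few dropped reports.* Under $P_0$ we have $N=V$. Thus $\operatorname{rms}(\hat V-\tilde N)\le(\rho+\sqrt2H)/\varepsilon\le2H/\varepsilon$. The event $|\hat V-\tilde N|\le20H/\varepsilon$ has probability at least $0.99$ under $P_0$. It is determined by the view, so it has probability at least $0.98$ under $P_1$.

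Under $P_1$, each of the events $|\tilde N-N|\le20H/\varepsilon$ and $|\hat V-V|\le10\rho H/\varepsilon$ has probability at least $0.99$. Therefore
$$\Pr_{P_1}[V-N\le50\rho H/\varepsilon]\ge0.96.\tag{3}$$

*Step 2: accuracy forces large reports.* Call a report *small* if its size is at most $\eta$. Let $p$ be the probability that a last-day report of a uniformly random impression is small, given the seed and the earlier summary reports. Then $p$ is a function of the view.

Under $P_0$, draw one potential last-day report for each impression, and let $q$ count the small ones. Put $M=(\varepsilon\eta)^{-2}=2^{18}\rho^2/\varepsilon^2$. Reveal these reports, and the counts of all impressions whose report is not small. Lemma 5.1 gives
$$\mathbb E\min\{q,M\}\le2^{10}\rho^2/\varepsilon^2=M/256,$$
so $\Pr[q\ge M]\le1/256$.

Since $\rho^2\le\rho^4\le\gamma^4\varepsilon^2n$, we have $M\le n/200$ for small $\gamma$. If $p>0.01$, then $q$ is conditionally a sum of independent bits with mean at least $2M$. In that case, Chebyshev's inequality gives $q\ge M$ with probability at least $1/2$. Hence $\Pr[p>0.01]$ is at most $1/128$ under $P_0$, and at most $0.02$ under $P_1$.

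*Step 3: large reports are dropped.* Work under $P_1$, and condition on a past with $p\le0.01$. With probability at least $1-4/k\ge0.99$, the last day has at least $k/2$ heavy impressions. Their expected number of small reports is $kHp$, so there are at most $kH/8$ with probability at least $0.92$.

Each impression has at most $1/\eta\le H/2$ accepted reports that are not small. So with overall probability at least $0.89$,
$$V-N\ge\frac k2\cdot\frac H2-\frac{kH}8=\frac{62.5\,\rho H}\varepsilon .$$
This contradicts (3).

*Upper bound.* If $\kappa_T=U$, use count limit $U$. Otherwise write $\kappa=\kappa_T$, so that $\sqrt{n/T}=\kappa^2/\varepsilon$. For $c\sim P$ and $1\le j\le L$, define
$$G(x)=n\Pr[c>x],\qquad M_j=\frac{n\,\mathbb E[\min\{c,2^j\}-\min\{c,2^{j-1}\}]}{2^{j-1}},\qquad v_j=n\,\mathbb E\min\{c/2^j,1\}^2 .$$
Then $G(2^j)\le M_j\le G(2^{j-1})$. Writing $\mathrm{OPT}=\mathrm{OPT}(P)$, we have
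$$M_j\ge1/\varepsilon\ \Longrightarrow\ 2^j\le4\varepsilon\,\mathrm{OPT}.\tag{4}$$
Indeed, every $C<2^{j-2}$ then has $\mathbb E\operatorname{bias}_C\ge2^{j-2}/\varepsilon$, and every other $C$ has $C/\varepsilon\ge2^{j-2}/\varepsilon$.

Run level sampling, with fresh levels, on each of the first $T$ days. Let $\hat M_j$ be the average of $(\hat S_j-\hat S_{j-1})/2^{j-1}$ over these days. Its sampling part is a sum of independent terms of magnitude $O(L/T)$, with total variance $O(Lv_j/T)$. By Bernstein's inequality and Lemma 2.1(1), there is a known $\lambda=O(\log^2(nU))$, with $\lambda\ge1$, such that
$$|\hat M_j-M_j|\le\lambda\big(1/\varepsilon+\sqrt{v_j/T}\big)\quad\text{for all }j\tag{5}$$
with probability at least $1-(nU)^{-2}$. Assume (5). We choose a count limit in two stages.

First, $v_j\le n$, so every deviation in (5) is at most $2\lambda\kappa^2/\varepsilon$. Let $j_1$ be the largest $j$ with $\hat M_j\ge3\lambda\kappa^2/\varepsilon$, or $0$ if there is none. Then $2^{j_1}\le4\varepsilon\,\mathrm{OPT}$ by (4), and $G(2^{j_1+1})\le5\lambda\kappa^2/\varepsilon$.

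Second, let $j_2=j_1+1+\lceil\log\kappa\rceil$. For $j\ge j_2$, we have $v_j\le n/\kappa^2+5\lambda\kappa^2/\varepsilon$. The deviation in (5) is then at most $\lambda'\kappa/\varepsilon$, where $\lambda'=5\lambda^{3/2}$. Let $j_3$ be the largest $j>j_2$ with $\hat M_j\ge2\lambda'\kappa/\varepsilon$, or $j_2$ if there is none.

On the last day, use count limit $C=\min\{U,2^{j_3+1}\}$. By (4) and the choice of $j_3$,
$$C\le32\kappa\varepsilon\,\mathrm{OPT},\qquad G(C)\le3\lambda'\kappa/\varepsilon .$$
The noise thus has rms $O(\kappa)\,\mathrm{OPT}$. If $C^*$ attains $\mathrm{OPT}$, then $\operatorname{bias}_C\le\operatorname{bias}_{C^*}+C^*\,|\{i:c_i>C\}|$. This has rms at most $\mathrm{OPT}+\varepsilon\,\mathrm{OPT}\,(G(C)+1)=O(\lambda'\kappa)\,\mathrm{OPT}$.

If (5) fails, the conditional error is at most $nU+\sqrt2U/\varepsilon$. This event adds only $O(1/\varepsilon)$ to the overall rms. ∎

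## 7 Joint Encoders

For a single count, Theorems 4.1 and 4.2 show that joint encoding improves on a counter by at most a constant factor when $n\ge(\log U)/\varepsilon$. With many queries it has a different advantage, which remains even when there is nothing to tune.

A *workload* consists of $d$ nonnegative integer-valued queries on conversions, and a known finite family of possible conversion sequences that includes the empty one. The error of a mechanism is the rms of the Euclidean error of its $d$ totals, on the worst dataset.

In the *renewal workload*, an impression's conversions have types $1,2,\dots,c$ in this order, for some $c\in\{0,\dots,d\}$. Query $t$ counts the conversions of type $t$. For example, it may count the subscribers who made a $t$-th payment.

**Theorem 7.1.**

1. *For every workload and $n\ge1/\varepsilon$, some separate encoder has error at most $O(d)$ times that of any $\varepsilon$-DP mechanism.*
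2. *For the renewal workload with $d\ge2$ a power of two and $n\ge d^3/\varepsilon^2$, every stateful encoder has error $\Omega(d^{3/2}/\varepsilon)$. Some joint encoder has error $O(\sqrt d\,(\log^{3/2}d)/\varepsilon)$.*

*Proof.* (1) Let $\Delta_p$ be the largest $\ell_p$-norm of an impression's vector of totals. Encode each conversion as its vector of values divided by $\Delta_1$. Nothing is filtered, and the error is at most $\sqrt{2d}\,\Delta_1/\varepsilon\le\sqrt2d\Delta_2/\varepsilon$.

Conversely, compare the dataset with no conversions to one with $\lfloor1/\varepsilon\rfloor$ copies of a sequence attaining $\Delta_2$. The output laws of an $\varepsilon$-DP mechanism on these datasets are within a factor $e$. So it has error $\Omega(\Delta_2/\varepsilon)$ on one of them.

(2) The joint encoder uses the standard dyadic decomposition [5]. It splits $\{1,\dots,c\}$ into at most $1+\log d$ dyadic intervals, and contributes $1/(1+\log d)$ to the key of each. Each answer is a rescaled sum of $1+\log d$ keys, and has variance $O((\log^3d)/\varepsilon^2)$.

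For the lower bound, fix all the randomness of a stateful encoder. Let $x_{i,t}$ be the accepted contribution of the $t$-th conversion of impression $i$, should it occur. It does not depend on whether later conversions occur, and $\sum_t\|x_{i,t}\|_1\le1$.

Draw a uniform shift $s\in\mathbb Z_d$ and independent uniform bits $\xi_i$. Set $t_i=1+((i+s)\bmod d)$ and $c_i=t_i-1+\xi_i$. Let $q_t$ count the impressions with $t_i=t$ and $\|x_{i,t}\|_1\le2/d$. Then $\mathbb E\sum_tq_t\ge n/2$, and $q_t\le2n/d$.

To bound the error on query $t$, reveal everything except the noise and the bits of these $q_t$ impressions. Apply Lemma 5.1 with $M=d^2/(4\varepsilon^2)\le2n/d$. Summing over $t$, the mean squared error is at least
$$2^{-10}\sum_t\mathbb E\min\{q_t,M\}\ge2^{-10}\cdot\frac{Md}{2n}\cdot\frac n2=\Omega(d^3/\varepsilon^2).\qquad∎$$

## 8 Related Work

The closest work is that of Aksu et al. [1], whose model and questions we adopt. They optimize within a parametric family of separate encoders, and do not prove lower bounds. Delaney et al. [6] study how attribution rules interact with contribution bounding. Ghazi et al. [13] prove privacy of the Privacy Sandbox APIs under adaptive use. They also describe the Private Aggregation API, whose encoders can use on-device storage. We know of no earlier lower bound that comes from encoding conversions separately.

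The trade-off defining OPT was studied by Amin et al. [2]. Private choices of the threshold appear in [3, 7, 15, 16], and in [18] for ad measurement. These methods compute statistics of a user's total contribution, which a separate encoder cannot see. Dick et al. [7] obtain instance-optimal expected error up to a logarithmic factor in the central model, so a logarithmic ratio is not new for a trusted curator. For guarantees that hold with constant probability, the optimal factor relative to the largest contribution is $\log\log U$ [10]. This is consistent with Theorem 4.2, which concerns mean squared error.

Dong et al. [8] achieve the $\log\log U$ guarantee in one round of the shuffle model. Their method is a joint encoding in our terminology. Dong, Luo and Yi [9] adapt to unknown user contributions under continual observation, with a curator who keeps per-user state. Section 4 builds on the dyadic thresholds of these works. It shows that irrevocable on-device contributions and a single noisy histogram suffice for the optimal ratio in mean squared error.

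## 9 Conclusion and Future Directions

For the count query, separate encoders lose a polynomial factor without raw data. With one report per conversion, the API's own outputs remove this loss only slowly. A counter per impression reduces it to a logarithm. Joint encoding offers a further gain, of up to about $d$, on workloads with many queries.

Several questions remain. Theorem 6.2 uses the fact that a conversion's contribution is accepted or dropped as a whole, and we do not know the $T$-day ratio of multi-report encoders. Our lower bounds concern the model of [1] with $\varepsilon\le1$. They do not cover requerying, event-level reports, or features that give the encoder state, such as deduplication keys and separate sub-budgets. Finally, Theorem 4.3 divides the budget equally among queries. It would be interesting to determine how much of the resulting factor $d+1$ can be removed using past summary reports.
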